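\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\Dl}{\underline{D}}
\newcommand{\Du}{\overline{D}}
\newcommand{\ml}{\underline{\mu}}
\newcommand{\mU}{\overline{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{The Limit Shape of Path-based Preprocessing\\ for the Network Pricing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-based preprocessing reduces a network pricing problem to the arcs that a follower uses under some toll vector. We determine which part of a large planar network it retains. Take a random grid or Delaunay network whose edges are tolled with probability less than $1/2$, and a commodity whose ends are at distance $n$. After rescaling, the retained arcs converge to a deterministic region. For Delaunay networks, this region is bounded by four arcs of logarithmic spirals. The method retains $\Theta(n^2)$ tolled arcs and enumerates exponentially many paths to find them. We show that the region can be obtained without enumeration: a safe test made of six runs of Dijkstra's algorithm has the same limit shape, and no safe rule for deleting arcs has a smaller one.
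\end{abstract}

\section{Introduction}

In the network pricing problem (NPP), a leader charges tolls on some arcs of a network, and each follower then travels on a cheapest path between an origin and a destination. The leader wants to collect as much as possible. The standard mixed-integer formulation has one binary variable for each follower and each tolled arc, so it pays to delete the arcs that a follower will never use.

Bui, Gendron, and Carvalho \cite{bui} carry this deletion as far as it can go. Their \emph{path-based preprocessing} lists the \emph{bilevel feasible} paths, which are the paths that are cheapest under some toll vector, and keeps only their arcs. On their random planar instances, it deletes 75\% of the tolled arcs. In this paper, we ask what the remaining graph looks like when the network is large, and whether the paths must be listed in order to locate it.

\subsection{Related Literature}

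The NPP is due to Labb\'e et al.\ \cite{labbe}. Bouhtou et al.\ \cite{bouhtou} gave a dominance rule for paths, together with reduction rules that compare zero-toll and toll-free distances. Enumeration procedures were developed in \cite{bouhtou,didibiha,bui}. Since enumeration can be slow, the hybrid model of \cite{bui} abandons it after a prescribed number of paths and uses the unprocessed graph instead. The comparison of preprocessing methods in \cite{bui} is experimental.

The same objects occur in shortest path problems with interval costs. For longest paths in acyclic networks, it is NP-complete to decide whether an arc is on an optimal path in some scenario, even in the planar case \cite{chanas}. Polynomial sufficient conditions for deletion are given in \cite{karasan,catanzaro}. Lindner et al.\ \cite{lindner} treat the version without a fixed destination in polynomial time, and Masing et al.\ \cite{masing} compute all possibly optimal paths in transit networks. We are not aware of a limit theorem for the retained arcs in either line of work.

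Our probabilistic tools come from first-passage percolation \cite{cox,vahidi,pimentel,garet}. The continuous problem that we reach is related to geometric dilation. Ebbers-Baumann et al.\ \cite{ebbers} proved that the network of least dilation through three points is a segment, a Steiner tree, or a curve made of two straight edges and a piece of a logarithmic spiral. Their curve is also the extremal curve of our Euclidean case. Similar extremals, made of constant and logarithmic pieces, occur in the sharp John--Nirenberg inequality \cite{slavin}.

\subsection{Contribution and Paper Organization}

Our first contribution is a limit theorem. Suppose that the zero-toll and toll-free distances of a planar network are approximated at large scale by two norms. Then the retained arcs converge to a region $\Omega$ determined by these norms (Theorem~\ref{thm:limit}). The hypothesis holds for random grids and Delaunay networks modeled on the instances of \cite{bui} (Theorem~\ref{thm:random}). In the Delaunay case, $\Omega$ is explicit in terms of one parameter, the ratio of the two norms (Theorem~\ref{thm:spiral}).

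Our second contribution is the \emph{deadline test}, which takes six shortest path computations per commodity. Bilevel feasibility imposes an inequality on every pair of nodes of a path. The test checks only the pairs that contain the origin or the destination, and it may check these two groups on different walks. Nevertheless, its limit shape is exactly $\Omega$. The reason is a convexity argument that works for arbitrary norms (Theorem~\ref{thm:omega}). This generality is needed for grids, whose norms are not known.

Finally, we show that every open part of $\Omega$ contains on the order of $n^2$ retained tolled arcs, and that the number of bilevel feasible paths is at least exponential in the distance $n$ (Theorem~\ref{thm:size}).

Section 2 defines the preprocessing methods. Section 3 solves the continuous problem, and Section 4 transfers the solution to planar networks. Random networks are treated in Section 5.

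\section{Preprocessing for the Network Pricing Problem}

Section 2.1 recalls path-based preprocessing and Section 2.2 introduces the deadline test. Both apply to arbitrary directed networks.

\subsection{Problem Formulation}

Let $G=(V,A)$ have tolled arcs $A_1$, toll-free arcs $A_2$, and initial costs $c_a>0$. The leader adds a toll $T_a\ge0$ to each $a\in A_1$. Preprocessing handles one commodity at a time, so we fix an origin $o$ and a destination $d$ joined by a toll-free path.

The \emph{cost} $c(W)$ of a walk always means its initial cost. We write $\Dl(u,v)$ for the least cost of a path from $u$ to $v$, and $\Du(u,v)$ for the least cost of a toll-free one, with $\Du(u,v)=\infty$ if there is none. We allow infinite networks with finite degrees and costs bounded away from zero. Only the finitely many paths from $o$ of cost at most $\Du(o,d)$ matter to the follower.

\begin{definition}
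An $o$--$d$ path is \emph{bilevel feasible} if it minimizes cost plus tolls for some $T\ge0$. Fix a family $\mathcal P$ of bilevel feasible paths that contains a minimizer for every $T\ge0$. An arc is \emph{retained} if it lies on a member of $\mathcal P$.
\end{definition}

Path-based preprocessing keeps the retained arcs. It also contracts toll-free chains, which does not affect the tolled arcs and which we ignore.

Our results hold for every choice of $\mathcal P$, so the treatment of ties is immaterial. Call a deletion rule \emph{safe} if it preserves the follower's optimal value for every $T$. The graph left by a safe rule contains a valid family $\mathcal P$. Hence, our lower bounds on the retained arcs apply to every safe rule.

To \emph{open} a set $S\subseteq A_1$ means to put $T_a=0$ on $S$ and $T_a>\Du(o,d)$ on $A_1\setminus S$. A minimizer $Q\in\mathcal P$ for these tolls is called a \emph{response} to $S$. Its tolled arcs belong to $S$. Moreover, each subpath of $Q$ costs no more than any walk with the same ends whose tolled arcs belong to $S$.

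\subsection{The Deadline Test}

The simplest distance comparison, of the kind used in \cite{bouhtou}, keeps an arc $a=(u,v)$ if
\begin{equation}\label{eq:ellipse}
\Dl(o,u)+c_a+\Dl(v,d)\le\Du(o,d).
\end{equation}
We call it the \emph{ellipse test}. To strengthen it, regard costs as travel times and $\Du(o,v)$ as a deadline at node $v$.

\begin{definition}
An $o$--$d$ walk is \emph{punctual} if each prefix, ending at a node $v$, costs at most $\Du(o,v)$. It is \emph{reverse punctual} if each suffix, starting at a node $v$, costs at most $\Du(v,d)$. An arc passes the \emph{deadline test} if it lies on a punctual walk and also on a reverse punctual walk.
\end{definition}

\begin{algorithm}
\caption{Deadline test}\label{alg}
\textbf{Input}: A finite network $G$ and an O-D pair $o,d$.\\
\textbf{Output}: The arcs that pass the deadline test.
\begin{algorithmic}
\STATE Compute $\Dl(o,\cdot)$ and $\Du(o,\cdot)$
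\STATE $\Lambda(d)\gets\Du(o,d)$, and $\Lambda(v)\gets-\infty$ for $v\ne d$
\WHILE{some unscanned node has a finite label}
\STATE Scan an unscanned node $v$ of largest label
\FOR{each arc $a=(u,v)$}
\STATE $\Lambda(u)\gets\max\{\Lambda(u),\ \min\{\Du(o,u),\ \Lambda(v)-c_a\}\}$
\ENDFOR
\ENDWHILE
\STATE Mark each arc $a=(u,v)$ with $\Dl(o,u)+c_a\le\Lambda(v)$
\STATE Repeat the steps above with all arcs reversed and $o,d$ exchanged
\STATE Return the arcs marked both times
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:safe}
Every retained arc passes the deadline test, and every arc that passes it satisfies \eqref{eq:ellipse}. Algorithm~\ref{alg} performs the test in time $O(|A|+|V|\log|V|)$.
\end{lemma}

\begin{proof}
If $P$ is optimal for some $T\ge0$, its subpath from $u$ to $v$ costs at most $\Du(u,v)$. Thus $P$ is punctual and reverse punctual. A punctual walk costs at most $\Du(o,d)$, which gives \eqref{eq:ellipse}.

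Assign to each walk ending at $d$ the latest starting time at which it meets all its deadlines. Prepending $a=(u,v)$ changes this value from $t$ to $\min\{\Du(o,u),t-c_a\}$. The new value is nondecreasing in $t$ and smaller than $t$. With these two properties, the usual proof of Dijkstra's algorithm shows that $\Lambda(v)$ is the largest value of a $v$--$d$ walk.

Since $\Dl\le\Du$, a cheapest $o$--$u$ path meets all its deadlines. Therefore, $(u,v)$ is marked in the first pass exactly when it lies on a punctual walk. The second pass is symmetric. Each pass makes three runs of Dijkstra's algorithm.
\end{proof}

\begin{example}
In the network of \cite[Figure 1]{bui}, the arcs $(o,u),(u,v),(v,d)$ are tolled and cost $1$ each. The toll-free arcs $(v,w),(w,d),(u,d),(o,d)$ cost $2,2,3,10$. All arcs pass the ellipse test. The only walk through $w$ has a suffix of cost $5>\Du(u,d)=3$, so the deadline test deletes $(v,w)$ and $(w,d)$.
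\end{example}

\section{The Continuous Problem}

We now replace $\Dl$ and $\Du$ by two norms on $\R^2$ with $\ml(x)<\mU(x)$ for all $x\ne0$. Here $o$ and $d$ are distinct points of the plane, and $|\cdot|$ is the Euclidean norm. Section 3.1 treats arbitrary norms, and Section 3.2 computes the Euclidean case.

\subsection{Arbitrary Norms}

A \emph{route} is a curve $\gamma:[0,\ell]\to\R^2$ from $o$ to $d$ with $\ml(\gamma(t)-\gamma(s))\le t-s$ for $s\le t$. Speeds are measured in $\ml$. Let $F$ be the union of the routes satisfying
\begin{equation}\label{eq:F}
t\le\mU(\gamma(t)-o)\qquad\text{for all }t,
\end{equation}
and let $B$ be the union of those satisfying $\ell-t\le\mU(d-\gamma(t))$ for all $t$. In both cases $\ell\le\mU(d-o)$, so $F$ and $B$ are compact by the Arzel\`a--Ascoli theorem. The continuous version of the deadline test keeps
\[
\Omega=F\cap B .
\]

To force a follower through a point, we will need every toll-free shortcut past that point to be unattractive.

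\begin{definition}
A point $z$ is \emph{strict} if there are a route $\gamma$, a time $t_0$ with $\gamma(t_0)=z$, and $\eps>0$ such that
\begin{equation}\label{eq:strict}
(1+\eps)(t-s)\le\mU(\gamma(t)-\gamma(s))\qquad\text{for all }s\le t_0\le t.
\end{equation}
\end{definition}

Suppose that a route satisfies the inequality in \eqref{eq:F} for $t\ge t_0$. Replace its part before $t_0$ by the segment from $o$ to $\gamma(t_0)$, traveled at unit speed. No later point is delayed, so the new route satisfies \eqref{eq:F} everywhere. We say that it \emph{starts straight} to $\gamma(t_0)$. Taking $s=0$ in \eqref{eq:strict}, we see that strict points lie in $F$. By symmetry, they lie in $\Omega$.

We prove in two steps that strict points are dense in $\Omega$. In the next two lemmas, coordinates are chosen so that $o=0$.

\begin{lemma}\label{lem:slack}
Let $z\in F\setminus\{o,d\}$ and $0<\lambda_0<1$. For all small $\eps>0$, some route starts straight to $\lambda_0z$ and satisfies $(1+\eps)t\le\mU(\gamma(t))$ for all $t$.
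\end{lemma}

\begin{proof}
Let $\gamma$ satisfy \eqref{eq:F} and start straight to $z=\gamma(t_0)$, so that $0<t_0<\ell$. Let $\lambda(t)$ equal $\lambda_0$ on $[0,t_0]$ and then increase linearly to $\lambda(\ell)=1$. Put $\tilde\gamma(t)=\lambda(t)\gamma(t)$ and
\[
\tau(t)=\int_0^t\bigl(\lambda(s)+\lambda'(s)\ml(\gamma(s))\bigr)\,ds
=\lambda(t)t-\int_0^t\lambda'(s)\bigl(s-\ml(\gamma(s))\bigr)\,ds .
\]
Almost everywhere, $\tau'\ge\lambda_0$ and $\ml(\tilde\gamma')\le\tau'$. Hence, $\tilde\gamma\circ\tau^{-1}$ is a route, and it starts straight to $\lambda_0z$.

The last integrand is nonnegative. Fix $t\ge t_0$. If $t>\ml(\gamma(t))$, then $t>t_0$ and the last integral is positive, so $\tau(t)<\lambda(t)t\le\mU(\tilde\gamma(t))$. If $t=\ml(\gamma(t))$, then $\tau(t)\le\ml(\tilde\gamma(t))<\mU(\tilde\gamma(t))$. By compactness, $(1+\eps)\tau\le\mU(\tilde\gamma)$ on $[t_0,\ell]$ for small $\eps$. On $[0,t_0]$, this holds as soon as $(1+\eps)\ml\le\mU$.
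\end{proof}

Choose a linear function $f\le\mU$ with $f(d-o)=\mU(d-o)$, and define
\[
Z_o=\{z: f(z-o)\le\ml(z-o)\},\qquad Z_d=\{z: f(d-z)\le\ml(d-z)\}.
\]
Let $Z$ be the complement of $Z_o\cup Z_d$. The next lemma is the main step. It shows that, for a point of $Z_o$, only the shortcuts from the origin matter.

\begin{lemma}\label{lem:straight}
Let $\eps>0$ be such that $\nu=\mU/(1+\eps)\ge\ml$. Suppose that a route $\gamma$ starts straight to $z\in Z_o\setminus\{o\}$ and satisfies $t\le\nu(\gamma(t))$ for all $t$. Then $z$ is strict.
\end{lemma}

\begin{proof}
Write $\gamma(s)=se$ for $s\le t_0$, where $\ml(e)=1$ and $z=t_0e$. For $y\in\R^2$, consider the convex function
\[
h_y(s)=s+\nu(y-se),\qquad s\in\R .
\]
Condition \eqref{eq:strict} says that $t\le h_{\gamma(t)}(s)$ for $0\le s\le t_0\le t$. We know this for $s=0$. Define
\begin{align*}
Y^+&=\{y: h_y(s)\ge h_y(0)\text{ for all }s\ge0\},\\
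Y^-&=\{y: h_y(s)\ge h_y(0)\text{ for all }s\le0\}.
\end{align*}
These sets are closed, and they cover the plane because each $h_y$ is convex.

For $s\le t_0$, the function $h_z(s)=s+(t_0-s)\nu(e)$ is nonincreasing, so $z\in Y^-$. Since $z\in Z_o$, we have $f(e)\le1$. Thus, for $s\ge0$,
\[
h_d(s)\ge s+\frac{f(d)-sf(e)}{1+\eps}\ge\frac{f(d)}{1+\eps}=h_d(0),
\]
and $d\in Y^+$.

Let $t_1\ge t_0$ be the last time at which $\gamma$ is in $Y^-$, and put $y=\gamma(t_1)$. Then $\gamma(t)\in Y^+$ for all $t\ge t_1$. For $t=t_1$, this follows from closedness, or from $d\in Y^+$ if $t_1=\ell$. Hence, \eqref{eq:strict} holds for all $t\ge t_1$. Moreover, $y\in Y^+\cap Y^-$, so
\begin{equation}\label{eq:alls}
\nu(y-s'e)\ge t_1-s'\qquad\text{for every real }s' .
\end{equation}

Replace $\gamma$ on $[t_0,t_1]$ by the segment from $z$ to $y$ at constant speed. The result is again a route. Let $s\le t_0$ and $t=t_0+\theta(t_1-t_0)$ with $0<\theta\le1$. With $s'=t_0-(t_0-s)/\theta$, the new route satisfies
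\[
\gamma(t)-\gamma(s)=\theta(y-s'e),\qquad t-s=\theta(t_1-s').
\]
So \eqref{eq:alls} gives \eqref{eq:strict}. The remaining case $t=t_0$ follows from $\nu\ge\ml$.
\end{proof}

\begin{theorem}\label{thm:omega}
The set $\Omega$ is the closure of the set of strict points, and
\[
\Omega=Z\cup(F\cap Z_o)\cup(B\cap Z_d).
\]
\end{theorem}

\begin{proof}
The right-hand side contains $\Omega$, and $\Omega$ is closed and contains the strict points. It suffices to show that every $z$ in the right-hand side is a limit of strict points.

Let $z\in Z$, and follow the segments from $o$ to $z$ and from $z$ to $d$ at unit speed. On both, $f$ grows at a rate of at least $1+\eps$ for some $\eps>0$. Since $f\le\mU$, the point $z$ is strict. The open segment from $o$ to $d$ lies in $Z$, so $o$ and $d$ are limits of strict points.

Let $z\in F\cap Z_o$ be different from $o$ and $d$. The set $Z_o$ is a cone with apex $o$. By Lemmas~\ref{lem:slack} and~\ref{lem:straight}, $o+\lambda_0(z-o)$ is strict for every $0<\lambda_0<1$. The case $z\in B\cap Z_d$ is symmetric.
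\end{proof}

\subsection{Euclidean Norms}

Suppose that both norms are multiples of $|\cdot|$. After a change of units, $\ml=|\cdot|$, $\mU=\kappa|\cdot|$ with $\kappa>1$, $o=(0,0)$, and $d=(1,0)$. Let $\alpha=\arccos(1/\kappa)$. For a point $z\ne o$, let $r=|z|$ and let $\vartheta\in[0,\pi]$ be its angle with $d$.

The curve constructed below is the one found in \cite{ebbers}. We give a direct proof because we need its optimality under the one-sided condition \eqref{eq:F}.

\begin{theorem}\label{thm:spiral}
The region $\Omega$ is the union of the rhombus with vertices $o$, $d$, $(\frac12,\pm\frac12\tan\alpha)$, the set
\begin{equation}\label{eq:spiral}
\alpha\le\vartheta\le\pi,\qquad r\le\frac\kappa2\,e^{-(\vartheta-\alpha)\cot\alpha},
\end{equation}
and the mirror image of this set in the perpendicular bisector of $od$.
\end{theorem}

\begin{proof}
Here $f(z)=\kappa r\cos\vartheta$. Thus $Z_o\setminus\{o\}$ is given by $\vartheta\ge\alpha$, and $Z$ is the open rhombus. By Theorem~\ref{thm:omega} and symmetry, we must show that a point $z$ with coordinates $r_0>0$ and $\vartheta_0\ge\alpha$ belongs to $F$ exactly when it satisfies \eqref{eq:spiral}.

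Suppose that \eqref{eq:spiral} holds. Travel at unit speed from $o$ to $z$, and then to the point $w$ with coordinates $(2r_0\cos\alpha,\vartheta_0-\alpha)$ on the same side of the axis. The second segment has length $r_0$, and on it
\[
|\gamma(r_0+s)|^2=(r_0+s)^2\cos^2\alpha+(r_0-s)^2\sin^2\alpha .
\]
So $t\le\kappa r$ holds up to $w$, with equality at $w$. Continue along the spiral $r'=\cos\alpha$, $r\vartheta'=-\sin\alpha$, on which $t=\kappa r$. It reaches $\vartheta=0$ at radius $2r_0\cos\alpha\,e^{(\vartheta_0-\alpha)\cot\alpha}\le1$. Finish along the axis. This route satisfies \eqref{eq:F}.

Conversely, take a route that satisfies \eqref{eq:F} and starts straight to $z$. For $t\ge r_0$ we have $r\le t\le\kappa r$, so we can define $\psi\in[0,\alpha]$ by $\cos\psi=t/(\kappa r)$. Put $\varphi=\alpha+\psi$ and
\[
g(\psi)=-\psi+\tan\alpha\,\log\sin(\alpha+\psi),\qquad
\Phi=\vartheta+\tan\alpha\,\log r+g(\psi).
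\]
We have $g'(\psi)=-\kappa\sin\psi/\sin\varphi\le0$. As a function of $\cos\psi$, $g$ therefore has the bounded derivative $\kappa/\sin\varphi$, and $\Phi$ is Lipschitz in $t$. Using $\kappa\cos\psi=\cos\varphi+\tan\alpha\sin\varphi$, we get almost everywhere
\[
\Phi'=\vartheta'+\tan\alpha\,\frac{r'}r+\frac{1-\kappa r'\cos\psi}{r\sin\varphi}
=\frac{1-r'\cos\varphi+r\vartheta'\sin\varphi}{r\sin\varphi}\ge0,
\]
because $r'^2+r^2\vartheta'^2\le1$. At $z$ we have $\psi=\alpha$, and at $d$ we have $\Phi\le g(0)$. Hence,
\[
\vartheta_0-\alpha+\tan\alpha\,\log(r_0\sin2\alpha)\le\tan\alpha\,\log\sin\alpha,
\]
which is \eqref{eq:spiral}.
\end{proof}

The continuous version of \eqref{eq:ellipse} keeps the ellipse $|z-o|+|d-z|\le\kappa$. Figure~\ref{fig} compares the two regions.

\begin{corollary}\label{cor:area}
The ratio of the area of $\Omega$ to the area of this ellipse is
\[
\frac{2+\kappa^2\bigl(1-e^{-2(\pi-\alpha)\cot\alpha}\bigr)}{\pi\kappa}.
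\]
It tends to $3/\pi$ as $\kappa\to1$ and to $1$ as $\kappa\to\infty$.
\end{corollary}

\begin{proof}
The rhombus has area $\frac12\tan\alpha$. Each of the four spiral sectors has area $\frac12\int_\alpha^\pi r^2\,d\vartheta=\frac1{16}\kappa^2\tan\alpha\,(1-e^{-2(\pi-\alpha)\cot\alpha})$. These five sets have disjoint interiors, since \eqref{eq:spiral} implies $r\cos\vartheta\le\frac12$. The ellipse has area $\frac\pi4\kappa\tan\alpha$. For the limits, note that $\cot\alpha\to\infty$ as $\kappa\to1$, and that $2(\pi-\alpha)\cot\alpha\sim\pi/\kappa$ as $\kappa\to\infty$.
\end{proof}

Numerical evaluation of this formula gives a minimum of about $0.893$, near $\kappa=1.6$.

\begin{figure}
\centering
\begin{tikzpicture}[scale=3.2]
\draw[dashed] (0.5,0) ellipse (0.8 and 0.6245);
\foreach \sx in {1,-1}{\foreach \sy in {1,-1}{
\draw[thick,domain=51.32:180,samples=60,variable=\t] plot
({0.5+(\sx)*(0.8*exp(-0.013973*(\t-51.32))*cos(\t)-0.5)},
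 {(\sy)*0.8*exp(-0.013973*(\t-51.32))*sin(\t)});}}
\draw[dotted] (0,0)--(0.5,0.6245)--(1,0)--(0.5,-0.6245)--cycle;
\fill (0,0) circle (0.012) node[right]{$o$};
\fill (1,0) circle (0.012) node[left]{$d$};
\end{tikzpicture}
\caption{The region $\Omega$ (solid), the rhombus (dotted), and the ellipse (dashed) for $\kappa=1.6$.}
\label{fig}
\end{figure}

\section{Limit Shape of Planar Networks}

This section links the discrete and continuous problems. Consider a sequence of networks $G_n$ drawn in the plane with straight, noncrossing edges. Each edge stands for two opposite arcs of the same cost and type. The letter $C$ denotes constants that depend only on the two norms.

\begin{assumption}\label{as}
There are norms with $\ml(x)<\mU(x)$ for $x\neq0$, and for each $x\in\mathbb Q^2\cup\{o,d\}$ there are nodes $x_n$ of $G_n$ with $x_n\to x$, such that:
\begin{enumerate}
\item[(i)] For every fixed disc, $\Dl(u,v)-\ml(v-u)\to0$ uniformly over the nodes $u,v$ in the disc. The largest cost and the largest length of an edge meeting the disc also tend to $0$.
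\item[(ii)] $\Du(x_n,y_n)\to\mU(y-x)$ for all $x,y\in\mathbb Q^2\cup\{o,d\}$.
\end{enumerate}
\end{assumption}

The commodity of $G_n$ is $(o_n,d_n)$. A sequence of walks is \emph{bounded} if their first nodes and their costs are bounded. By (i), such walks stay in a fixed disc: otherwise, reaching the first node outside a large disc would already cost too much.

Condition (ii) is only pointwise, since some nodes may have no toll-free arc at all. Planarity supplies the uniformity that we need.

\begin{lemma}\label{lem:mesh}
Fix a disc and $\delta>0$. For large $n$, there is a set $H_n$ of nodes, containing $o_n$ and $d_n$, with two properties. First, $|\Du(u,v)-\mU(v-u)|\le\delta$ for all $u,v\in H_n$. Second, every walk that starts in the disc and avoids $H_n$ stays within distance $\delta$ of its first node.
\end{lemma}

\begin{proof}
Take a small rational $h>0$ and the points of $h\Z^2$ within distance $1$ of the disc. For each pair $x,y$ of adjacent points, choose a cheapest toll-free path from $x_n$ to $y_n$. Let $H_n$ consist of the nodes of these paths, together with $o_n$ and $d_n$. For large $n$, each path costs at most $Ch$ by (ii), and so stays within $Ch$ of $x$ by (i). The first property follows from (ii) and the triangle inequality when $h$ is small.

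Let $u$ be a node in the disc. Take a lattice square centered near $u$, whose side is a large constant multiple of $h$. Each lattice edge of its boundary lies, together with the corresponding path, in a disc that misses $u$. Hence, these paths form a closed curve that winds around $u$ and stays within $Ch$ of it. A walk from $u$ that goes farther must meet this curve. By planarity, it does so at a node of $H_n$.
\end{proof}

In particular, bounded toll-free walks $W_n$ from $u_n$ to $v_n$ satisfy
\begin{equation}\label{eq:free}
c(W_n)\ge\mU(v_n-u_n)-o(1).
\end{equation}
Indeed, if $W_n$ avoids $H_n$, then $|v_n-u_n|\le\delta$. Otherwise, its first and last nodes in $H_n$ are within $\delta+o(1)$ of its ends. In both cases the error in \eqref{eq:free} is at most $C\delta+o(1)$, and $\delta$ is arbitrary.

\begin{lemma}\label{lem:outer}
The arcs of $G_n$ that pass the deadline test stay in a fixed disc, and all their limit points belong to $\Omega$.
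\end{lemma}

\begin{proof}
Punctual walks cost at most $\Du(o_n,d_n)$, so they are bounded. Along a subsequence, let $W_n$ be punctual walks through arcs that converge to $z$. Let $W_n(t)$ be the last node reached by time $t$. By (i), $\ml(W_n(t)-W_n(s))\le t-s+o(1)$ uniformly in $s\le t$. By the Arzel\`a--Ascoli argument, a further subsequence has $c(W_n)\to\ell$ and converges uniformly to a route $\gamma$ through $z$.

Fix $t\le\ell$ and $\delta>0$. Let $u$ be the first node of $H_n$ visited from $W_n(t)$ onward; it exists because $d_n\in H_n$. It is within $\delta+o(1)$ of $\gamma(t)$ and is visited no earlier than $t-o(1)$. Therefore,
\[
t-o(1)\le\Du(o_n,u)\le\mU(\gamma(t)-o)+C\delta+o(1).
\]
This proves \eqref{eq:F}, so $z\in F$. Symmetrically, $z\in B$.
\end{proof}

For the opposite inclusion, we show that every nearly cheapest walk across a strict point contains a retained tolled arc.

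\begin{lemma}\label{lem:force}
Let $\gamma,t_0,\eps$ satisfy \eqref{eq:strict}. Let $s_1\le t_0\le t_1$ with $s_1<t_1$, and put $x=\gamma(s_1)$ and $y=\gamma(t_1)$. There is $\eta_0>0$, depending only on $\eps(t_1-s_1)$ and the norms, such that the following holds for each $0<\eta\le\eta_0$ and all large $n$. Every walk that starts within $\eta$ of $x$, ends within $\eta$ of $y$, and costs at most $\ml(y-x)+\eta$ contains a retained tolled arc.
\end{lemma}

\begin{proof}
Suppose that, for infinitely many $n$, such a walk $W$ has no retained tolled arc. Divide $[0,s_1]$ into intervals of length at most $\eta$. Choose nodes converging to the corresponding points of $\gamma$, beginning with $o_n$. Join consecutive nodes by cheapest paths, and join the last one to the start of $W$ in the same way. This gives a walk $W^-$. Using $[t_1,\ell]$, build similarly a walk $W^+$ from the end of $W$ to $d_n$.

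Recall that $\ml(y-x)\le t_1-s_1$. By (i), for large $n$ and any nodes $u$ of $W^-$ and $v$ of $W^+$, there are times $s\le s_1$ and $t\ge t_1$ such that
\[
|u-\gamma(s)|\le C\eta,\qquad|v-\gamma(t)|\le C\eta,
\]
and the part of $W^-WW^+$ from $u$ to $v$ costs at most $t-s+C\eta$.

Open the tolled arcs of $W^-WW^+$, and let $Q$ be a response. The arcs of $Q$ are retained, so each of its tolled arcs belongs to $W^-$ or $W^+$. Let $v$ be the first node of $Q$ on $W^+$. Let $u$ be the last node of $Q$ on $W^-$ that does not come after $v$. The subpath $Q[u,v]$ contains no arc of $W^-$ or $W^+$, so it is toll-free. By the optimality of $Q$, then \eqref{eq:free}, and then \eqref{eq:strict},
\[
t-s+C\eta\ge c(Q[u,v])\ge\mU(\gamma(t)-\gamma(s))-C\eta\ge(1+\eps)(t-s)-C\eta .
\]
Thus $\eps(t_1-s_1)\le2C\eta$, which is false for small $\eta$.
\end{proof}

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{as}, each of the following sets converges to $\Omega$ in the Hausdorff distance: the retained tolled arcs, all retained arcs, and the arcs that pass the deadline test.
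\end{theorem}

\begin{proof}
The three sets are nested by Lemma~\ref{lem:safe}. By Lemma~\ref{lem:outer}, the largest eventually lies in any given neighborhood of $\Omega$.

Let $z$ be strict. Apply Lemma~\ref{lem:force} with $h=t_1-s_1$ small and $\eta\le h$, to a cheapest path between nodes converging to $x$ and $y$. For large $n$, this path lies within $Ch$ of $z$ and contains a retained tolled arc. By Theorem~\ref{thm:omega}, strict points are dense in the compact set $\Omega$. Hence, the distance from $z$ to the smallest of the three sets tends to $0$ uniformly over $z\in\Omega$.
\end{proof}

For comparison, Assumption~\ref{as} directly implies that the arcs passing \eqref{eq:ellipse} converge to $\{z:\ml(z-o)+\ml(d-z)\le\mU(d-o)\}$.

\section{Random Networks}

Section 5.1 describes the random model. Section 5.2 verifies Assumption~\ref{as}, and Section 5.3 counts the retained arcs and the bilevel feasible paths.

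\subsection{Model}

The graph is either the square grid $\Z^2$ or the Delaunay triangulation of a Poisson process of intensity $1$. Each edge receives an independent base cost from a fixed distribution on $[c_{\min},c_{\max}]\subset(0,\infty)$. Independently, it is tolled with probability $p\in(0,\frac12)$, in which case its cost is halved.

The instances of \cite{bui} have base costs in $[5,35]$, a tolled proportion of $0.2$, and the same halving. They differ from our model in being finite and in placing two thirds of the tolls on frequently used arcs.

We say that an event holds with high probability (w.h.p.) if its probability tends to $1$. Besides the ergodic theorem and its subadditive version \cite{kingman}, we use two known facts.

\begin{itemize}
\item[(S)] Give the edges of either graph i.i.d.\ costs from a compact subinterval of $(0,\infty)$. There is a deterministic norm $\mu$ such that, almost surely, the distance between the nodes nearest to $0$ and to $x$ is $\mu(x)+o(|x|)$ as $|x|\to\infty$ \cite{cox,vahidi,pimentel}.
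\item[(C)] A fixed rectangle dilated by $L$ is crossed lengthwise by a toll-free path w.h.p.\ as $L\to\infty$.
\end{itemize}

On the grid, (C) holds because $1-p>\frac12$ \cite{kesten}. For the triangulation, color each Voronoi cell white with probability $p$, and black otherwise. The diameter of a white component has an exponential tail \cite[Theorem 2]{bollobas}. So, w.h.p., black cells cross a slightly longer and thinner rectangle, and their nuclei form a Delaunay path within $o(L)$ of it. In a fixed finite graph, two sets of nodes are at least as likely to be joined in bond percolation as in site percolation with the same parameter \cite{hammersley}. Applying this conditionally on the Poisson process gives (C).

\subsection{Convergence of the Distances}

The toll-free distance is not covered by (S). On the grid, its limit norm is known \cite{garet}. We use a standard block argument that handles both graphs.

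\begin{lemma}\label{lem:anchor}
Almost surely, the toll-free graph has exactly one infinite component. For some $L$, one can choose nodes $w_i$, $i\in\Z^2$, in this component, by a rule that commutes with translations by $L\Z^2$, so that $|w_0|$ and $\Du(w_0,w_i)$ have finite moments of all orders.
\end{lemma}

\begin{proof}
Let $L$ be a multiple of $20$. Call a site $i\in\Z^2$ \emph{good} if the following hold:
\begin{itemize}
\item The box $Li+[-3L,3L]^2$ has at most $40L^2$ nodes, and each square of side $L/20$ in its regular subdivision contains a node.
\item A toll-free circuit in $Li+[-L,L]^2$ surrounds $Li+[-0.6L,0.6L]^2$.
\end{itemize}
Under the first condition, a disc without nodes that meets $Li+[-L,L]^2$ has radius less than $L/10$. The edges there are thus determined by the nodes of the box. Consequently, sites at mutual sup-distance at least $7$ are independent. By (C), applied to four rectangles, a site is good w.h.p.\ as $L\to\infty$. The circuits of adjacent good sites share a node, because their interiors overlap and are not nested.

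Call a set of sites $*$-connected if it is connected when diagonal steps are allowed. The number of such sets of size $m$ containing a given site is at most exponential in $m$, and each includes at least $m/49$ independent sites. Fix $L$ so large that the probability that one of them is entirely bad is at most $e^{-m}$. Let $\rho\ge10$ be the least integer such that, for every $r\ge\rho$, no $*$-connected set of $r$ bad sites meets $[-4r,4r]^2$. Then $\rho$ has an exponential tail.

By planar duality, for each $r\ge\rho$, a circuit of good sites surrounds the origin in $[-2r,2r]^2\setminus(-r,r)^2$. Also, good sites cross $[0,4r]\times[0,r]$ lengthwise, and this crossing joins the circuits for $r$ and $2r$. So there is an infinite cluster of good sites. It is unique, since every infinite cluster meets all large circuits. The toll-free circuits of its sites lie in one infinite toll-free component. Any infinite toll-free path enters the inner square of one of these sites and later leaves its circuit. Hence, this component is also unique.

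Let $w_i$ be a node on the circuit of the site of the infinite cluster nearest to $i$ in the sup-distance, with all choices made by a translation-invariant rule. For $|i|\le1$, these sites lie in $(-3\rho,3\rho)^2$. They are joined through the circuit for $r=3\rho$ by good sites in $[-6\rho,6\rho]^2$. Each toll-free circuit has at most $40L^2$ edges. Thus $|w_0|=O(\rho)$ and $\Du(w_0,w_i)=O(\rho^2)$. Other values of $i$ follow from the triangle inequality.
\end{proof}

Let $G_n$ be the random network with all positions and costs divided by $n$. Let $x_n$ be the node of the infinite toll-free component of $G_n$ nearest to $x$.

\begin{theorem}\label{thm:random}
There are deterministic norms with $\ml\le(1-\frac p2)\mU$ for which all limits in Assumption~\ref{as} hold in probability. Consequently, the three sets of Theorem~\ref{thm:limit} converge to $\Omega$ in probability. For the Delaunay network, $\Omega$ is the region of Theorem~\ref{thm:spiral}, with $\kappa\ge2/(2-p)$.
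\end{theorem}

\begin{proof}
Let $\ml$ be the norm given by (S) for the costs $c$. Apply (S) and stationarity at each point of a fine finite net of a disc. The triangle inequality then gives the uniform convergence in (i). Edge costs are $O(1/n)$. An edge of length at least $\delta$ meeting the disc would require a nearby disc of radius $\delta/2$ without nodes, and w.h.p.\ there is none.

Nonzero translations in $L\Z^2$ are ergodic. By Lemma~\ref{lem:anchor} and the subadditive ergodic theorem, in the unscaled network $\Du(w_0,w_{ki})/k$ converges in $L^1$ to a constant, which we call $\mU(Li)$. This function is symmetric, homogeneous, and subadditive, so it extends to a seminorm on $\R^2$. Since $\E\,\Du(w_i,w_j)=O(|i-j|)$, approximation by rational directions gives
\begin{equation}\label{eq:anchors}
\Du(w_{i_n},w_{j_n})/n\to\mU(y-x)\ \text{ in }L^1\quad\text{if } Li_n/n\to x,\ Lj_n/n\to y .
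\end{equation}
Still in unscaled units, the toll-free distance from $x_n$ to $w_{\lfloor nx/L\rfloor}$ is dominated in distribution by a fixed finite random variable. So is the Euclidean distance from $x_n$ to $nx$. This proves (ii) and $x_n\to x$.

Let $\mu_b$ be the norm given by (S) for the base costs. Toll-free edges keep their base costs, so $\mU\ge\mu_b$. A cheapest path for the base costs between the nodes nearest to $0$ and $nx$ is independent of which edges are tolled. Given the graph and the base costs, its actual cost has mean $1-\frac p2$ times its base cost, and variance $O(n)$ w.h.p. Hence $\ml\le(1-\frac p2)\mu_b\le(1-\frac p2)\mU$.

Assumption~\ref{as} involves countably many limits. Every subsequence therefore has a further subsequence along which it holds almost surely, and Theorem~\ref{thm:limit} yields convergence in probability. Finally, the law of the Delaunay network and the definition of $x_n$ are invariant under rotations, so both norms are then Euclidean.
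\end{proof}

The same subsequence argument shows that the conclusion of Lemma~\ref{lem:force} holds w.h.p.

\subsection{Numbers of Arcs and Paths}

Hausdorff convergence would allow the retained arcs to form a thin skeleton of $\Omega$. We now exclude this. In this subsection, costs and positions are unscaled.

Fix a nonzero $i\in\Z^2$ and $M>0$. For $j\in\Z^2$, \emph{link} $j$ consists of a cheapest path $\pi_j$ and a cheapest toll-free path from $w_j$ to $w_{j+i}$, chosen by a translation-invariant rule. Let $b_j$ be the cost of the latter. The link is \emph{tame} if $b_j\le M$ and $\pi_j$ is strictly enclosed by a toll-free circuit that costs at most $M$ and lies within distance $M$ of $Lj$. By (C), every bounded set is almost surely enclosed by a toll-free circuit. Thus a link is tame w.h.p.\ as $M\to\infty$. Put
\[
g_j=c(\pi_j)+b_j\,\mathbf 1\{\text{link $j$ is not tame}\}.
\]
The \emph{chain} from $j$ consists of the links $j,j+i,\dots,j+(k-1)i$. Let $\Gamma_j$ be the sum of their values $g$.

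\begin{lemma}\label{lem:chain}
Given $x\ne y$ and $\eta>0$, one can choose $i$, $M$, and $k=\Theta(n)$ so that $kLi/n$ converges to a vector within $\eta/4$ of $y-x$, and $\Gamma_0/n$ converges in $L^1$ to a constant smaller than $\ml(y-x)+\eta/2$.
\end{lemma}

\begin{proof}
Choose $v\neq0$ of rational direction with $|v-(y-x)|\le\eta/4$ and $\ml(v)\le\ml(y-x)+\eta/4$. Take $i$ in the direction of $v$, and $k=\lfloor n|v|/|Li|\rfloor$. By the ergodic theorem, $\Gamma_0/n\to|v|\,\E g_0/|Li|$. By the subadditive ergodic theorem and (S), $|v|\,\E c(\pi_0)/|Li|\to\ml(v)$ as $i$ grows. For fixed $i$, dominated convergence gives $\E g_0\to\E c(\pi_0)$ as $M\to\infty$. Choose $i$ and then $M$ large.
\end{proof}

\begin{theorem}\label{thm:size}
In both random models, the following statements hold.
\begin{enumerate}
\item[(a)] For each open set $U$ that meets $\Omega$, there is $\beta>0$ such that, w.h.p., at least $\beta n^2$ retained tolled arcs lie in $nU$. In total, w.h.p., $O(n^2)$ arcs pass the deadline test.
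\item[(b)] There is $\beta>0$ such that $|\mathcal P|\ge e^{\beta n}$ w.h.p.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The arcs that pass lie w.h.p.\ in a disc of radius $O(n)$ with $O(n^2)$ nodes. Planarity gives the upper bound.

For the lower bound, choose a strict point in $U$. Take $x,y,\eta$ as in Lemma~\ref{lem:force}, with $t_1-s_1$ and $\eta$ so small that the $\eta$-neighborhood of the segment $xy$ lies in $U$. By \eqref{eq:strict}, $x\ne y$. Apply Lemma~\ref{lem:chain}, and let $J$ be the set of the $\Theta(n^2)$ sites with $|Lj-nx|\le\eta n/4$. Call a tame link \emph{blocked} if its path $\pi$ contains a retained tolled arc.

For $j\in J$, let $m_j$ be the number of blocked links in the chain from $j$. Follow this chain, using $\pi$ on the tame unblocked links and the toll-free path on the others. This walk has no retained tolled arc and costs at most $\Gamma_j+Mm_j$. By the moment bounds of Lemma~\ref{lem:anchor}, w.h.p.\ the ends of all these walks are within $\eta n$ of $nx$ and $ny$. Lemma~\ref{lem:force} then gives, w.h.p.,
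\[
\Gamma_j+Mm_j>n\bigl(\ml(y-x)+\eta\bigr)\qquad\text{for all }j\in J .
\]

All $\Gamma_j$ have the same law, and the convergence in Lemma~\ref{lem:chain} is in $L^1$. So their average is w.h.p.\ at most $n(\ml(y-x)+\eta/2)$. The average of $m_j$ is then at least $\eta n/(2M)$. Each link belongs to at most $k$ chains. Hence, these chains contain at least $|J|\eta n/(2Mk)$ distinct blocked links, which is of order $n^2$. Each of them supplies a retained tolled arc in $nU$ within distance $M$ of its site. A given arc is supplied a bounded number of times, which proves (a).

(b) Let $\Delta=\mU(d-o)-\ml(d-o)>0$. Apply Lemma~\ref{lem:chain} with $x=o$, $y=d$, and a small $\eta$, and take the chain from $j=\lfloor no/L\rfloor$. By \eqref{eq:anchors}, w.h.p.\ its ends can be joined to $o_n$ and $d_n$ by toll-free paths of total cost at most $C\eta n$. Fix a network for which this holds, $\Gamma_j\le n(\ml(d-o)+\eta/2)$, and $\Du(o_n,d_n)\ge n(\mU(d-o)-\Delta/4)$.

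Call a link of the chain \emph{usable} if it is tame and both $o_n$ and $d_n$ are farther than $M$ from its site. Only $O(1)$ tame links are not usable. Let $S$ be the set of tolled arcs on the paths $\pi$ of the usable links.

Any arc of $S$ can be eliminated from an $o_n$--$d_n$ walk at an extra cost of at most $M$, without adding tolled arcs. To do so, replace the part between the first and last visits to the enclosing circuit by a part of that circuit. Thus, if an $o_n$--$d_n$ path $Q$ has $m$ tolled arcs, all in $S$, then
\begin{equation}\label{eq:bypass}
\Du(o_n,d_n)\le c(Q)+Mm .
\end{equation}

Now discard each arc of $S$ independently with probability $\delta$, and open the others. The path $\pi$ of a tame link has at most $2M/c_{\min}$ arcs. By Markov's inequality, for a small constant $\delta$, at most $\Delta n/(4M)$ usable links lose an arc with probability at least $\frac12$.

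In that event, follow $\pi$ on the intact usable links and toll-free paths elsewhere. For small $\eta$ and large $n$, this $o_n$--$d_n$ walk costs at most $n(\ml(d-o)+\Delta/2)$. A response $Q\in\mathcal P$ costs no more. By \eqref{eq:bypass}, it contains at least $\Delta n/(4M)$ arcs of $S$, none of them discarded. A fixed path has this property with probability at most $(1-\delta)^{\Delta n/(4M)}$. The union bound gives
\[
|\mathcal P|\ge\tfrac12(1-\delta)^{-\Delta n/(4M)} .\qedhere
\]
\end{proof}

By part (b), a hybrid model that enumerates $e^{o(n)}$ paths falls back w.h.p.\ to the unprocessed graph for such a commodity. Algorithm~\ref{alg} can be applied at that point. By Theorem~\ref{thm:random}, it confines the commodity asymptotically to the region that a complete enumeration would have found.

\section{Conclusion}

On the random planar networks considered here, the graph left by path-based preprocessing has a deterministic shape. In the isotropic case, it is bounded by logarithmic spirals and covers most of the ellipse given by the elementary distance test. Enumeration reaches this shape through exponentially many paths, whereas the deadline test reaches it with six shortest path computations. No safe deletion rule can improve on the shape, and none can reduce the number of tolled arcs by more than a constant factor beyond either test.

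We have not determined that factor. Inside $\Omega$, enumeration can also delete arcs for local reasons that the deadline test does not detect. It remains open whether the retained arcs have a limiting density, and whether local tests combined with the deadline test attain it. We also leave a computational comparison on finite instances to future work.

\begin{thebibliography}{99}

\bibitem{bollobas} B. Bollob\'as and O. Riordan. The critical probability for random Voronoi percolation in the plane is 1/2. \emph{Probability Theory and Related Fields}, 136, 2006.

\bibitem{bouhtou} M. Bouhtou, S. van Hoesel, A. F. van der Kraaij, and J.-L. Lutton. Tariff optimization in networks. \emph{INFORMS Journal on Computing}, 19, 2007.

\bibitem{bui} Q. M. Bui, B. Gendron, and M. Carvalho. A catalog of formulations for the network pricing problem. arXiv:2106.03887, 2021.

\bibitem{catanzaro} D. Catanzaro, M. Labb\'e, and M. Salazar-Neumann. Reduction approaches for robust shortest path problems. \emph{Computers \& Operations Research}, 38, 2011.

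\bibitem{chanas} S. Chanas and P. Zieli\'nski. On the hardness of evaluating criticality of activities in a planar network with duration intervals. \emph{Operations Research Letters}, 31, 2003.

\bibitem{cox} J. T. Cox and R. Durrett. Some limit theorems for percolation processes with necessary and sufficient conditions. \emph{Annals of Probability}, 9, 1981.

\bibitem{didibiha} M. Didi-Biha, P. Marcotte, and G. Savard. Path-based formulations of a bilevel toll setting problem. In \emph{Optimization with Multivalued Mappings}. Springer, 2006.

\bibitem{ebbers} A. Ebbers-Baumann, R. Klein, C. Knauer, and G. Rote. The geometric dilation of three points. Manuscript, 2019.

\bibitem{garet} O. Garet and R. Marchand. Asymptotic shape for the chemical distance and first-passage percolation on the infinite Bernoulli cluster. \emph{ESAIM: Probability and Statistics}, 8, 2004.

\bibitem{hammersley} J. M. Hammersley. Comparison of atom and bond percolation processes. \emph{Journal of Mathematical Physics}, 2, 1961.

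\bibitem{karasan} O. E. Kara\c{s}an, M. \c{C}. P{\i}nar, and H. Yaman. The robust shortest path problem with interval data. Technical report, Bilkent University, 2001.

\bibitem{kesten} H. Kesten. The critical probability of bond percolation on the square lattice equals 1/2. \emph{Communications in Mathematical Physics}, 74, 1980.

\bibitem{kingman} J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. \emph{Journal of the Royal Statistical Society B}, 30, 1968.

\bibitem{labbe} M. Labb\'e, P. Marcotte, and G. Savard. A bilevel model of taxation and its application to optimal highway pricing. \emph{Management Science}, 44, 1998.

\bibitem{lindner} N. Lindner, P. Maristany de las Casas, and P. Schiewe. Optimal forks: preprocessing single-source shortest path instances with interval data. In \emph{ATMOS 2021}, pages 7:1--7:15.

\bibitem{masing} B. Masing, N. Lindner, and E. Bortoletto. Computing all shortest passenger routes with a tropical Dijkstra algorithm. \emph{EURO Journal on Transportation and Logistics}, 14, 2025.

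\bibitem{pimentel} L. P. R. Pimentel. Asymptotics for first-passage times on Delaunay triangulations. \emph{Combinatorics, Probability and Computing}, 20, 2011.

\bibitem{slavin} L. Slavin and V. Vasyunin. Sharp results in the integral-form John--Nirenberg inequality. \emph{Transactions of the American Mathematical Society}, 363, 2011.

\bibitem{vahidi} M. Q. Vahidi-Asl and J. C. Wierman. A shape result for first-passage percolation on the Voronoi tessellation and Delaunay triangulation. In \emph{Random Graphs, Vol.\ 2}. Wiley, 1992.

\end{thebibliography}

\end{document}
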